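# Contextual MDPs under a Deadline: Minimax Regret via Pipelined Layerwise Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic contextual Markov decision processes (CMDPs) of horizon $H$ in which episodes may overlap in time and all $T$ episodes must end within $D$ steps. Write $D=KH+W-1$ with $1\le W\le H$. When $W/H$ is bounded below, the minimax regret is $T^{1/(2-2^{1-K})}$ up to polynomial factors in the problem size. This is the rate of a two-armed bandit whose rewards are delayed by $H$ steps. For smaller $W$, we determine how the exponent passes from one stair to the next, provided that the action set is small relative to the state set. The upper bound is an efficient reduction to offline density estimation. In particular, it attains $\widetilde O(\mathrm{poly}(H,S,A)\sqrt{T\log|\mathcal M|})$ regret within $H\lceil\log_2\log_2T\rceil+H$ steps. Any algorithm that fixes an episode's policy at its start needs $\Omega(H^2/\log T)$ steps even for sublinear regret. We also find the sharp exponent in the tradeoff between time and samples for reward-free exploration.

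## 1 Introduction

A CMDP describes a population of $H$-step decision problems, one for each patient or customer, whose dynamics depend on an observed context. Qian, Hu and Simchi-Levi (2024) reduced learning a CMDP to offline density estimation. Their algorithm, LOLIPOP, runs $O(H\log\log T)$ segments, one for each layer in each epoch.

Suppose that one step takes a day. Even if the episodes of a segment run in parallel, this schedule lasts about $H^2\log\log T$ days. However, segment $h$ is used only to estimate layer $h$, and patients need not be enrolled on the same day. This suggests the following question:

*If episodes may overlap and all of them must end by day $D$, what is the least possible regret, and can an offline oracle attain it?*

Write $D=KH+W-1$ with $1\le W\le H$, and define
$$
a_K=\frac1{2-2^{1-K}},\qquad
\mathcal R_K(T,\Lambda)=\min\Big\{T^{a_{K-1}},\ T^{a_K}\Lambda^{1/(2^K-1)}\Big\}.
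$$
With $S$ states and $A$ actions, we prove an upper bound of order $\mathcal R_K(T,(SA)^{H/W})$ and a lower bound of order $\mathcal R_K(T,\Lambda)$ with $\Lambda$ roughly $(S/2)^{H/W}$. The regret therefore descends the staircase $T,T^{2/3},T^{4/7},\dots$, by one stair every $H$ days. Unknown dynamics affect the exponent only in a short window after each multiple of $H$.

**Table 1.** Algorithms with $\widetilde O(\sqrt T)$ regret. Batches are run in parallel. The polynomial factors in the regret differ, and ours are not optimized.

| Algorithm | Contexts | Oracle calls | Duration |
|---|---|---|---|
| Zhang et al. (2022) | No | n/a | $O(H^2+H\log\log T)$ |
| LOLIPOP (Qian et al., 2024) | Yes | $O(H\log\log T)$ | $O(H^2\log\log T)$ |
| OVI-CMDP (Levy et al., 2026) | Yes | $O(T)$ | $HT$ |
| **This work** | Yes | $O(H+\log\log T)$ | $H\lceil\log_2\log_2T\rceil+H$ |

The algorithm has three main features.

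1. It releases a wave of episodes each day. Each wave passes a *demand* vector to the wave behind it, and actions are chosen in proportion to demand. This extends a rule of Dereniowski et al. (2015) from graphs to stochastic transitions.
2. It clips rarely used transitions, following the trusted occupancy measures of Qian et al. The clipped mass is then reassigned by water-filling, which conserves total demand exactly.
3. After the initial waves, each epoch lasts exactly $H$ days. Its episodes can start before exploration has finished, because they replan once at the middle layer.

## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathcal X=\mathcal S\times\mathcal A$, with $H,A\ge2$. A model $F$ specifies the law $F_h(x;c)$ of the reward in $[0,1]$ and the next state, for each layer $h\in[H]$, pair $x\in\mathcal X$ and context $c$. The true model $F^\star$ belongs to a known finite class $\mathcal M$, and $P_h$ denotes its transition kernel. Episodes start at $s^1$, and their total reward under $F^\star$ lies in $[0,1]$.

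On each day $t=1,2,\dots$:

- The learner starts any number of episodes. Each receives an independent context from an unknown distribution.
- Each running episode takes one action. An episode started on day $w$ thus acts at layer $h$ on day $w+h-1$.
- The resulting rewards and states are revealed. They may be used in all decisions on later days.

The *duration* is the day on which the last episode ends.

For a fixed context and a Markov policy $\sigma$, let $\mathbb E^\sigma$ denote expectation in the true model. Let $V(\sigma)$ be the value, $V^\star$ the optimal value, and $\mathrm{reg}(\sigma)=V^\star-V(\sigma)$. The learner runs $T$ episodes, and its regret is
$$
\mathrm{Reg}(T)=\mathbb E\sum_{i=1}^T\big(V^\star(c_i)-\text{total reward of episode }i\big).
$$

### 2.2 Offline Density Estimation Oracles

Let $D_{\rm H}^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$.

**Definition 2.1.** The oracle receives $n$ i.i.d. samples $(c,h,x,r,s')$. Here $(c,h,x)$ has an arbitrary law and $(r,s')\sim F_h^\star(x;c)$. It returns a model $\widehat F$ such that, with probability at least $1-\delta$,
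$$
\mathbb E_{c,h,x}\,D_{\rm H}^2\big(\widehat F_h(x;c),F_h^\star(x;c)\big)\le \frac{\log(|\mathcal M|/\delta)}n .
$$

Maximum likelihood satisfies this definition (Appendix A). Qian et al. give their oracle complete trajectories and extract a one-layer guarantee of this kind. We give it single transitions because our episodes may still be running.

**Additional notation.** We write $\lesssim$ for inequality up to a universal constant, $\widetilde O$ to hide logarithmic factors, and $\mathbb E_c$ for expectation over a fresh context. Dependence on $c$ is usually suppressed.

## 3 Related Works

**Contextual MDPs.** Hu, Qian and Simchi-Levi (2026) reduce the planning cost of layerwise offline estimation while keeping $O(H\log\log T)$ calls. Levy et al. (2026) obtain nearly minimax dependence on $H,S,A$ with a sequential algorithm. Our epoch-wise regret induction follows Simchi-Levi and Xu (2022).

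**Batched and concurrent learning.** The exponents $a_K$ come from batched bandits (Perchet et al., 2016; Gao et al., 2019), and our regret lower bound adapts the adaptive-grid argument of Gao et al. For tabular MDPs, Zhang et al. (2022) use $O(H+\log\log T)$ batches by exploring coarsely first and reusing the result. We borrow that division of work. Zhang et al., Huang et al. (2022), and Barnea, Levy and Mansour (2026) prove that nearly $H$ phases are needed for polynomial sample complexity. These bounds assume that policies change only between phases. Sharing data during episodes appears in concurrent reinforcement learning (Dimakopoulou and Van Roy, 2018).

**Collaborative graph exploration.** The closest earlier technique is that of Dereniowski et al. (2015). They explore an $n$-vertex graph of radius $H$ in time $H(1+\frac1{c-1}+o(1))$ with $Hn^c$ agents, and prove a nearly matching lower bound. Releasing waves, splitting them in proportion to the leaves ahead, and multiplying inequalities across waves are their ideas. Their setting has no random transitions, estimation error, contexts or rewards.

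## 4 Main Results and Algorithm

### 4.1 Main Results

**Overview.** Algorithm 1, RELAY, estimates the model using waves started on consecutive days. Algorithm 2 runs three copies of RELAY at once. It then runs up to $K-1$ epochs of $H$ days, each of which avoids actions that the preceding estimate finds costly.

Throughout, $T\ge4$ and $D=KH+W-1$, with $1\le W\le H$ and $2\le K\le\lceil\log_2\log_2T\rceil+1$. At the largest such $K$ we have $\mathcal R_K(T,\Lambda)\le2\sqrt T$ for every $\Lambda$.

**Theorem 4.1.** There is an algorithm of duration at most $D$ that makes at most $5H+K$ oracle calls and satisfies
$$
\mathrm{Reg}(T)\le\widetilde O\Big(\mathrm{poly}(H,S,A)\sqrt{\log|\mathcal M|}\Big)\cdot\mathcal R_K\big(T,(SA)^{H/W}\big).
$$
The polynomial does not depend on $K$ or $W$.

Taking $W=1$ and the largest $K$ gives the last row of Table 1.

**Theorem 4.2.** Let $S\ge5$ and
$$
\Lambda_-=\Big\lfloor\frac{S-1}2\Big\rfloor^{\lfloor (H-2)/(W+\log_2S)\rfloor}.
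$$
There is a class with one context and $|\mathcal M|\le2KS^H$ on which every algorithm of duration at most $D$ has worst-case regret $\gtrsim K^{-2}\mathcal R_K(T,\Lambda_-)$.

The lower bound allows unlimited computation and adaptive start times. Taking logarithms in the two theorems gives the minimax exponent.

**Corollary 4.3.** Fix $K$ and let $T\to\infty$, with $S\ge5$ and $H,S,A=T^{o(1)}$. Consider the worst case over classes with $\log|\mathcal M|=T^{o(1)}$.

1. If $W/H$ is bounded below, the minimax regret is $T^{a_K+o(1)}$.
2. If $A=S^{o(1)}$, $W/\log S\to\infty$ and $\frac{H\log S}{W\log T}\to\lambda$, the minimax regret is
$$
T^{\min\{a_{K-1},\ a_K+\lambda/(2^K-1)\}+o(1)}.
$$

These durations require updating policies during episodes.

**Proposition 4.4.** Let $S\ge2$. Suppose each episode's policy is fixed when that episode starts, although episodes may overlap. If $D<(H-1)^2/(4\lceil\log_A(8T)\rceil)$, the regret is at least $7T/8$ on some MDP.

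**Computational efficiency.** The learner stores the oracle outputs and evaluates its policies only at observed contexts. An episode costs $\widetilde O(H^2S^2A)$ operations and model evaluations.

### 4.2 Detailed Construction and Guarantees of Each Component

The lemmas of this section are proved in Appendix B.

**The relay policies.** Fix a context, a target layer $k\in[H]$ and a threshold $\theta>0$. Wave $w\in[W]$ starts on day $w$. For each $h\le k$ it has:

- a positive *demand* $L_{w,h}(x)$, with $L_{w,h}(s)=\sum_aL_{w,h}(s,a)$;
- a *trusted mass* $g_{w,h}(s)$;
- a positive *nominal mass* $b_{w,h}(s)\ge g_{w,h}(s)$.

From these we define the policy, the demand per unit mass, and the masses of pairs:
$$
\pi_{w,h}(a|s)=\frac{L_{w,h}(s,a)}{L_{w,h}(s)},\qquad Z_{w,h}(s)=\frac{L_{w,h}(s)}{b_{w,h}(s)},
$$
$$
\widetilde\mu_{w,h}(s,a)=g_{w,h}(s)\pi_{w,h}(a|s),\qquad m_{w,h}(s,a)=b_{w,h}(s)\pi_{w,h}(a|s).
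$$
The boundary values are
$$
L_{1,h}(x)=L_{w,k}(x)=1,\qquad g_{w,1}(s)=\mathbf 1\{s=s^1\},\qquad b_{w,1}(s)=g_{w,1}(s)+\theta .
$$

Each morning, the waves are processed from oldest to youngest. Suppose wave $w$ acted at layer $h<k$ on the previous day. Let $\widehat P$ be the layer-$h$ kernel of that day's oracle output $\widehat F^{(w+h-1)}$. With $\alpha=1+1/H$, set
$$
f(x,s)=\alpha^{-1}\big(\widetilde\mu_{w,h}(x)\widehat P(s|x)-\theta\big)_+,\qquad g_{w,h+1}(s)=\sum_xf(x,s),
$$
$$
u(x)=m_{w,h}(x)-\widetilde\mu_{w,h}(x)+2S\theta .
$$
Thus $f$ is the trusted flow, and $u$ is mass whose destination is unknown. Assign this mass to the states with the highest demand per unit mass:
$$
b_{w,h+1}(s)=\max\{g_{w,h+1}(s),\,L_{w,h+1}(s)/z\},\tag{1}
$$
where $z>0$ is the unique number for which $\sum_s(b_{w,h+1}-g_{w,h+1})(s)=\sum_xu(x)$. Finally, pass the demand back to the next wave:
$$
L_{w+1,h}(x)=\sum_sf(x,s)Z_{w,h+1}(s)+u(x)z.\tag{2}
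$$
This also defines $L_{W+1,h}$, which is used only in the analysis. The input $L_{w,h+1}$ is either a boundary value or was computed earlier the same morning.

> **Algorithm 1: RELAY** (horizon $H$, waves $W\le H$, group size $n$)
>
> 1. Let $D_0=H+W-1$ and $\ell_0=\lceil\log_2n\rceil+1$. Schedule $D_0$ groups of $n$ episodes, making all draws independently in advance.
> 2. Each episode draws $k\in[H]$ and $\theta\in\{2^{-i}:0\le i<\ell_0\}$ uniformly.
> 3. An episode in group $t<D_0$ draws $(w,h)\in[W]\times[H]$ uniformly subject to $w+h-1=t$. An episode in group $D_0$ draws $w\in[W]$ uniformly and sets $h=k$.
> 4. The episode starts on day $w$. It follows the policy of wave $w$ for its $(c,k,\theta)$ through layer $k$, and a fixed action afterwards. It reports only its transition at layer $h$.
> 5. At the end of day $t$, call the oracle on the reports of group $t$ to obtain $\widehat F^{(t)}$. Output $\widehat F^{(D_0)}$.

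Let $\mu_{w,h}(x)$ be the true occupancy of wave $w$'s policy. Call $\theta$ *valid* if
$$
4H\mu_{w,h}(x)\,D_{\rm H}^2\big(\widehat F_h^{(w+h-1)}(x),F^\star_h(x)\big)\le\theta\qquad\text{for all }w\in[W],\ h<k,\ x\in\mathcal X.
$$
The next lemma shows that the waves together cover every policy.

**Lemma 4.5.** If $\theta$ is valid, then for every policy $\sigma$ and every $\psi:\mathcal X\to[0,1]$,
$$
\mathbb E^\sigma\psi(x_k)\le e^2(SA)^{1+(k-1)/W}\Big(\frac1W\sum_{w,x}\mu_{w,k}(x)\psi(x)+2HS^2A\theta\Big).
$$

The valid thresholds depend on the context, which is why RELAY samples many of them. For a model $F$, define
$$
\zeta(F)=\sum_k\max_\sigma\mathbb E^\sigma D_{\rm H}^2\big(F_k(x_k),F_k^\star(x_k)\big).
$$

**Lemma 4.6.** For $\delta\le1/2$, with probability at least $1-D_0\delta$, the output of RELAY satisfies
$$
\mathbb E_c\,\zeta\big(\widehat F^{(D_0)}\big)\lesssim(SA)^{H/W}H^5S^3A^2\,\ell_0\,\frac{\log(|\mathcal M|/\delta)}n .
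$$

RELAY can also be run on the first $j$ layers alone, with $j$ in place of $H$ throughout.

**Guides.** Let $j=\lceil H/2\rceil$. Let $F^{\rm half}$ be an estimate of the first $j$ layers, and $F^{\rm full}$ an estimate of all layers.

Each epoch also receives the preceding model estimate. Let $\widehat V_h,\widehat Q_h$ be that model's optimal value functions, and let
$$
\Delta_h(s,a)=\widehat V_h(s)-\widehat Q_h(s,a)\in[0,H]
$$
be its gaps. For a temperature $\beta>0$, define the discounted occupancy
$$
d_\beta^\sigma(k,x)=\mathbb E^\sigma\Big[e^{-\sum_{h\le k}\Delta_h(x_h)/\beta}\,\mathbf 1\{x_k=x\}\Big].
$$
For a state, define $d_\beta^\sigma(k,s)$ in the same way, summing over $h<k$.

Given a label $(k,x,s,\beta)$, put $j'=\min\{j,k\}$. The *guide* $\sigma_{k,x,s,\beta}$ is the following deterministic Markov policy.

- Before layer $j'$, it maximizes the discounted occupancy of $(j',s)$ under $F^{\rm half}$.
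- From layer $j'$ through layer $k$, it maximizes from every state the discounted probability of $x_k=x$ under $F^{\rm full}$. If $k\le j$, this just means playing the action in $x$, and no model is needed.
- After layer $k$, it plays zero-gap actions.

The *tempered guide* accepts each proposed action $a$ with probability $e^{-\Delta_h(s_h,a)/\beta}$. Otherwise it plays a zero-gap action.

**Lemma 4.7.** Let $\zeta=\zeta(F^{\rm half})+\zeta(F^{\rm full})$. Let $\mu_\beta(k,x)$ be the sum over $s$ of the true probabilities that the tempered guide with label $(k,x,s,\beta)$ has $x_k=x$. Then every policy $\sigma$ satisfies
$$
d_\beta^\sigma(k,x)\lesssim\mu_\beta(k,x)+S\zeta .
$$
Moreover, every tempered guide at temperature $\beta$ has $\mathbb E\sum_h\Delta_h(x_h)\le H\beta$.

**Parameters.** For a sufficiently large universal constant $C_0$, set
$$
\Lambda=(SA)^{H/W},\qquad \ell=\lceil\log_2(H^2T)\rceil+1,\qquad \Gamma=C_0H^9S^7A^5\ell^2\log(|\mathcal M|HT),
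$$
$$
R=\max\big\{\Lambda,\ (T/\Gamma)^{a_K}\Lambda^{1/(2^K-1)}\big\},\qquad \nu_1=R/\Lambda,\qquad \nu_i=R\sqrt{\nu_{i-1}},\qquad\eta_i=\nu_{i-1}^{-1/2}.
$$
These choices give
$$
1\le\nu_1\le\nu_2\le\dots\le R^2,\qquad \nu_K=R^{1/a_K}\Lambda^{-2^{1-K}}\ge T/\Gamma.\tag{3}
$$

> **Algorithm 2: Regret minimization under a deadline**
>
> 1. If $3\Gamma R\ge T$, start all episodes on day 1 and play arbitrarily.
> 2. Otherwise, start three independent copies of RELAY on day 1, each with $n=\lfloor\Gamma R/(2H)\rfloor$:
>    - horizon $H$ and $W$ waves, with output $\widehat F_1$;
>    - horizon $j$ and $j$ waves, with output $F^{\rm half}$;
>    - horizon $H$ and $j$ waves, with output $F^{\rm full}$.
> 3. For $i=2,\dots,K$, start $\lceil\Gamma\nu_i\rceil$ episodes on day $(i-1)H+W$, or all remaining episodes if there are fewer.
>    - Each draws $(k,x,s)$ uniformly from $[H]\times\mathcal X\times\mathcal S$. It also draws $\beta\in\{2^r\eta_i:0\le r<\ell\}$ with probability $q_\beta\propto1/\beta$.
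>    - It follows its tempered guide for the gaps of $\widehat F_{i-1}$, and reports its transition at layer $k$.
>    - If episodes remain after this epoch, call the oracle on its reports to obtain $\widehat F_i$.

The models $\widehat F_1$ and $F^{\rm half}$ are ready before epoch 2 starts. The model $F^{\rm full}$ is ready after day $H+j-1$, before epoch 2 acts at layer $j$. By (3), all $T$ episodes end by day $KH+W-1$.

## 5 Regret Analysis

Proofs for this section are in Appendix C. Fix a context. Let $\Delta_{i,h}$ be the gaps of $\widehat F_i$, and let $\psi_{i,h}(x)$ be its squared Hellinger error at $(h,x)$. Define
$$
\mathrm{cost}_i(\sigma)=\mathbb E^\sigma\sum_h\Delta_{i,h}(x_h),\qquad
\mathrm{err}_i(\sigma)=\sqrt2H\,\mathbb E^\sigma\sum_h\sqrt{\psi_{i,h}(x_h)}.
$$
Let $e_i$ be the oracle's error in epoch $i$ conditional on the context, so that Definition 2.1 bounds $\mathbb E_ce_i$.

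The first lemma says that each epoch estimates low-cost policies accurately. The error $\zeta$ from the initial exploration appears outside the square root. This is why that exploration need not be repeated.

**Lemma 5.1.** For $i\ge2$ and every policy $\sigma$,
$$
\mathrm{err}_i(\sigma)\lesssim\sqrt{H^4S^2A\,\big(1+\mathrm{cost}_{i-1}(\sigma)/\eta_i\big)\,e_i}+H^2S^2A\,\ell\,\zeta .
$$

The second lemma compares cost with regret.

**Lemma 5.2.** Suppose $\mathrm{err}_i(\sigma)\le\frac12\mathrm{reg}(\sigma)+v$ for all $\sigma$. Then, for all $\sigma$,
$$
\mathrm{reg}(\sigma)\le2\,\mathrm{cost}_i(\sigma)+4v,\qquad \mathrm{cost}_i(\sigma)\le2\,\mathrm{reg}(\sigma)+2v .
$$

Induction over the epochs yields the following bound, from which Theorem 4.1 follows.

**Theorem 5.3.** Algorithm 2 satisfies $\mathrm{Reg}(T)\lesssim KH\ell\,\Gamma R$.

## 6 Extension: Reward-free Reinforcement Learning for CMDPs

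In reward-free learning (Jin et al., 2020; Qian et al., 2024), the learner observes only transitions. We ask for a model $\widehat F$ such that
$$
\mathbb E_c\max_\sigma\mathrm{TV}\big(\mathbb P^{\widehat F,\sigma,c},\mathbb P^{F^\star,\sigma,c}\big)\le\varepsilon,\tag{4}
$$
where $\mathbb P^{F,\sigma,c}$ is the trajectory law. This controls the value error for all policies and all rewards with returns in $[0,1]$.

**Theorem 6.1.** For every $W\in[H]$, RELAY achieves (4) with probability at least $1-\delta$ in $H+W-1$ days. It makes one oracle call per day and uses
$$
\widetilde O\big((SA)^{H/W}H^6S^3A^2\log(|\mathcal M|/\delta)/\varepsilon^2\big)
$$
episodes.

**Theorem 6.2.** Let $S\ge3$ and $\varepsilon<1/2$. There is a class with one context and $\log|\mathcal M|\lesssim HS\log A$ with the following property. Every algorithm of duration $H+W-1$ that achieves (4) with probability at least $2/3$ needs a budget of more than
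$$
T_0=\tfrac18\big((S-1)A\big)^{\frac H{W+6\log_2(SA)}-1}
$$
episodes.

Consequently, at constant accuracy and for $\log|\mathcal M|=\mathrm{poly}(H,S,A)$, the optimal budget is $(SA)^{(1+o(1))H/W}$ up to polynomial factors, as $S$ and $W/\log(SA)$ grow. Here the dependence on both $S$ and $A$ is sharp. The proofs are in Appendix D.

## 7 Discussion

**Large action sets.** In the window between two stairs, Theorems 4.1 and 4.2 give the same exponent when $A=S^{o(1)}$. We have not determined the exponent in that window for larger $A$.

**Polynomial factors.** Our factors in $H,S,A$ are much larger than those of Levy et al. (2026). It remains open whether their regret is attainable in $O(H\log\log T)$ days.

**Prescribed arrivals.** Our learner chooses when episodes start. A natural next problem is the minimax regret for a given arrival schedule.

## A Technical Tools

### A.1 Maximum likelihood

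Suppose a model has expected squared Hellinger error $\rho$. The square root of its likelihood ratio against $F^\star$ then has mean $(1-\rho)^n\le e^{-n\rho}$. Markov's inequality and a union bound over $\mathcal M$ give Definition 2.1.

### A.2 Information theory

For $p,q\ge0$ and $\kappa>0$,
$$
p\le(1+\kappa)q+(1+1/\kappa)(\sqrt p-\sqrt q)^2.\tag{5}
$$
Hence $\mathbb E_{\mathbb P}\phi\le2\mathbb E_{\mathbb Q}\phi+4D_{\rm H}^2(\mathbb P,\mathbb Q)$ whenever $0\le\phi\le1$. We also use $\mathrm{TV}\le\sqrt2D_{\rm H}$.

**Lemma A.1** (Foster et al., 2024, Lemma D.2). The squared Hellinger distance between two laws of a finite sequence is at most $7$ times the expected sum of the squared Hellinger distances between their successive conditional laws. The expectation may be taken under either law.

In particular, every policy $\sigma$ satisfies
$$
D_{\rm H}^2(\mathbb P^{F,\sigma},\mathbb P^{F^\star,\sigma})\le7\zeta(F).\tag{6}
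$$

### A.3 Corridors

A *corridor* with $B\ge2$ tracks and length $y$ has one entrance state and three parts.

1. The first $\lceil\log_AB\rceil$ actions select a track through a known tree with at most $B$ states per layer.
2. The episode moves along that track for $y$ layers.
3. At a final *gate* layer, one secret track leads to the exit. The others lead to an absorbing dead state.

In a *locked* corridor, each of the $By$ states in part 2 also has a secret action, its *key*. All other actions there lead to the dead state. All secrets are independent and uniform.

A track choice is made with the last action of part 1. It is *blind* if no episode has acted at that gate layer on an earlier day. A key guess is *blind* if no episode has acted at that state and layer on an earlier day.

An episode's *luck* starts at $1$. It is multiplied by $B$ at each correct blind track choice and by $A$ at each correct blind key guess. It becomes $0$ at any incorrect blind choice or guess.

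**Lemma A.2.** For each $i$ and $\lambda>0$, the luck of the $i$-th episode started ever reaches $\lambda$ with probability at most $1/\lambda$.

*Proof.* Enlarge the history by revealing each secret just after this episode guesses it. Before a blind guess, the enlarged history has not depended on the secret being guessed, so that secret is still uniform. Luck is therefore a nonnegative martingale of mean one. Apply Ville's inequality. ∎

## B Proofs from Section 4

### Proof of Lemma 4.5

*Conservation.* By (1), $Z_{w,h+1}(s)\le z$, with equality whenever $b_{w,h+1}(s)>g_{w,h+1}(s)$. Summing (2) over $x$ gives
$$
\sum_xL_{w+1,h}(x)=\sum_s\Big[g_{w,h+1}Z_{w,h+1}+(b_{w,h+1}-g_{w,h+1})z\Big](s)=\sum_sL_{w,h+1}(s).
$$
Every demand vector therefore has total $SA$, as the boundary vectors do.

The nonnegative vector $m_{w,h}-\widetilde\mu_{w,h}$ has total $S\theta$ at $h=1$. Its total grows by $2S^2A\theta$ per layer, so
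$$
\sum_x(m_{w,k}-\widetilde\mu_{w,k})(x)\le2HS^2A\theta.\tag{7}
$$

*Trusted flows.* We show $\widetilde\mu_{w,h}\le\mu_{w,h}$ by induction on $h$. Equality holds at $h=1$. Assume the claim at $h$, and abbreviate $\widetilde\mu=\widetilde\mu_{w,h}(x)$. Validity gives
$$
(1+H)\,\widetilde\mu\,\Big(\sqrt{\widehat P(s|x)}-\sqrt{P_h(s|x)}\Big)^2\le\theta .
$$
Applying (5) in both directions with $\kappa=1/H$ yields
$$
f(x,s)\le\widetilde\mu P_h(s|x)\le\alpha\big(\alpha f(x,s)+\theta\big)+\theta\le\alpha^2\big(f(x,s)+2\theta\big).
$$
The first inequality completes the induction.

The upper bound on $\widetilde\mu P_h$, together with $Z_{w,h+1}\le z$, gives
$$
\begin{aligned}
m_{w,h}(x)\sum_{s'}P_h(s'|x)Z_{w,h+1}(s')
&\le\alpha^2\Big(\sum_{s'}f(x,s')Z_{w,h+1}(s')+2S\theta z\Big)+\big(m_{w,h}(x)-\widetilde\mu\big)z\\
&\le\alpha^2L_{w+1,h}(x).
\end{aligned}
$$
For $x=(s,a)$ we have $m_{w,h}(x)=L_{w,h}(x)/Z_{w,h}(s)$. Therefore
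$$
\sum_{s'}P_h(s'|x)Z_{w,h+1}(s')\le\alpha^2\,\frac{L_{w+1,h}(x)}{L_{w,h}(x)}\,Z_{w,h}(s).\tag{8}
$$

*Multiplying across waves.* Let $G_h(s)=\prod_{w=1}^WZ_{w,h}(s)^{1/W}$. The demand ratios in (8) have product $L_{W+1,h}(x)/L_{1,h}(x)\le SA$. By Hölder's inequality, for every $(s,a)$,
$$
\sum_{s'}P_h(s'|s,a)G_{h+1}(s')\le\alpha^2(SA)^{1/W}G_h(s).
$$
At the first layer, $G_1(s^1)\le SA$. At the last layer, $Z_{w,k}(s)=1/m_{w,k}(s,a)$ for every $a$. Writing $\bar m=\frac1W\sum_wm_{w,k}$, the AM–GM inequality gives $G_k(s)\ge1/\bar m(s,a)$. Hence every policy $\sigma$ satisfies
$$
\mathbb E^\sigma\big[1/\bar m(x_k)\big]\le e^2(SA)^{1+(k-1)/W}.
$$
This is a coverage bound of the $L_1$ type studied by Amortila et al. (2024).

Finally, $\psi(x_k)\le\sum_x\bar m(x)\psi(x)/\bar m(x_k)$. The lemma follows from (7) and $\widetilde\mu_{w,k}\le\mu_{w,k}$. ∎

### Proof of Lemma 4.6

An episode of group $t$ makes its reported transition by day $t$. Its policy up to that transition depends only on its own context and label, and on $\widehat F^{(1)},\dots,\widehat F^{(t-1)}$. By induction, these outputs depend only on the randomness of earlier groups and their oracle calls. Conditional on that randomness, the reports of group $t$ are i.i.d. Thus Definition 2.1 applies to every call.

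Let $e^{(t)}$ be the error of call $t$ conditional on the context. With probability at least $1-D_0\delta$, we have $\mathbb E_ce^{(t)}\le\log(|\mathcal M|/\delta)/n$ for all $t$.

Fix a context, display the dependence on $(k,\theta)$, and put
$$
\rho_k=\sum_{\theta,\,w,\,h<k,\,x}\mu^{k,\theta}_{w,h}(x)\,D_{\rm H}^2\big(\widehat F_h^{(w+h-1)}(x),F^\star_h(x)\big).
$$
Each admissible label $(k,\theta,w,h)$ in a group $t<D_0$ has probability at least $1/(H^2\ell_0)$. Hence
$$
\sum_k\rho_k\le H^2\ell_0\sum_{t<D_0}e^{(t)}.
$$

If $4H\rho_k>1$, the $k$-th term of $\zeta(\widehat F^{(D_0)})$ is at most $4H\rho_k$. Otherwise, take the smallest grid value $\theta_k\ge4H\rho_k$. It is valid, and $\theta_k\le8H\rho_k+1/n$. Apply Lemma 4.5 with $\psi$ equal to the output's squared Hellinger error at layer $k$.

By the sampling rule for the last group, the terms $\frac1W\sum_{w,x}\mu^{k,\theta_k}_{w,k}(x)\psi(x)$ sum over $k$ to at most $H\ell_0e^{(D_0)}$. Therefore
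$$
\zeta\big(\widehat F^{(D_0)}\big)\lesssim(SA)^{1+H/W}H^4S^2A\,\ell_0\Big(\sum_{t\le D_0}e^{(t)}+\frac1n\Big).
$$
Take expectations over $c$ and use $D_0\le2H$. ∎

### Proof of Lemma 4.7

A discounted occupancy is the expectation of a $[0,1]$-valued function of the trajectory. By (5) and (6), replacing one of $F^\star,F^{\rm half},F^{\rm full}$ by another changes it by at most a constant factor and an additive $O(\zeta)$. For $F^{\rm half}$ this applies through layer $j$.

Fix $k,x,\beta$ and write $\sigma_s=\sigma_{k,x,s,\beta}$. Let $\bar d$ denote discounted occupancy under $F^{\rm full}$. Since $\sigma_s$ maximizes the discounted occupancy of $(j',s)$ under $F^{\rm half}$,
$$
\bar d^\sigma(j',s)\lesssim\bar d^{\sigma_s}(j',s)+\zeta .
$$
Let $\phi(s)\le1$ be the largest discounted probability of reaching $(k,x)$ from $(j',s)$ under $F^{\rm full}$. The second part of each guide attains it. Thus
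$$
\bar d^\sigma(k,x)\le\sum_s\bar d^\sigma(j',s)\phi(s)\lesssim\sum_s\bar d^{\sigma_s}(k,x)+S\zeta .
$$
Now replace $F^{\rm full}$ by $F^\star$ on both sides. The quantity $d_\beta^{\sigma_s}(k,x)$ is the probability that the tempered guide accepts its first $k$ proposals and has $x_k=x$. This proves the first claim.

The second claim follows from $\Delta e^{-\Delta/\beta}\le\beta$ at each step. ∎

### Proof of Theorem 4.2

*The instances.* Let $B=\lfloor(S-1)/2\rfloor$ and $J=\lfloor(H-2)/(W+\log_2S)\rfloor$, so that $\Lambda_-=B^J$.

The first action selects one of two arms, which the state remembers. The episode then crosses $J$ unlocked corridors with $B$ tracks and length $W-1$. The secrets are the same for both arms. A surviving episode waits until layer $H$ and receives a Bernoulli reward whose mean depends on its arm. All other rewards are zero.

This uses $2B+1\le S$ states per layer. Each corridor takes at most $W+\log_2S$ layers, so the construction fits. We average over the secrets throughout. Let $\mathbb P_0$ be the law when both means are $1/2$.

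*Windows.* Window 1 consists of days $1,\dots,W$. Windows $2,\dots,K$ are the following blocks of $H$ days. All episodes start in these windows.

Let $t_i$ count the episodes started in the first $i$ windows. Let $n_i\le t_i$ count the survivors among them, with $n_0=0$. The starts and arm choices in the first $i$ windows can depend only on the $n_{i-1}$ Bernoulli rewards from earlier windows.

Put $r=\mathcal R_K(T,\Lambda_-/2)\ge1$, and define
$$
N_0=1,\qquad N_1=\max\{1,2r/\Lambda_-\},\qquad T_i=r\sqrt{N_{i-1}}\ \ (i\ge1),\qquad N_i=T_i\ \ (i\ge2).
$$
The choice of $r$ gives $T_K=r^{2-2^{2-K}}N_1^{2^{1-K}}\le T$.

Every track choice by an episode of window 1 is blind, because the gate lies $W$ layers after the choice. By Lemma A.2, any given episode starts in window 1 and survives with probability at most $1/\Lambda_-$. Markov's inequality, applied to the first $\lceil r\rceil-1$ episodes, gives
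$$
\mathbb P_0(t_1<r,\ n_1\ge N_1)\le1/2 .
$$
Outside this event, the first $i$ with $t_i\ge T_i$ also satisfies $n_{i-1}<N_{i-1}$. Hence there are an index $i$ and an arm $b$ for which the event
$$
E=\{n_{i-1}<N_{i-1},\text{ and at least }T_i/2\text{ episodes of the first }i\text{ windows choose }b\}
$$
has $\mathbb P_0(E)\ge1/(4K)$.

*Change of measure.* Let $\mathbb P_1$ raise the mean of the other arm by $\epsilon=1/(4\sqrt{N_{i-1}})$. Draw each arm's rewards from a pre-sampled stack. The event $E$ depends on the stacks only through their first $\lfloor N_{i-1}\rfloor$ entries. By the Cauchy–Schwarz inequality,
$$
\mathbb P_0(E)^2\le\mathbb P_1(E)(1-4\epsilon^2)^{-N_{i-1}}\le\tfrac43\mathbb P_1(E).
$$
Under $\mathbb P_1$, each choice of arm $b$ costs at least $\epsilon$ in expectation. The regret is therefore at least
$$
\mathbb P_1(E)\,\epsilon\,T_i/2\gtrsim r/K^2\gtrsim\mathcal R_K(T,\Lambda_-)/K^2 .
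$$
Some fixed choice of the secrets attains this average. Let $\mathcal M$ contain one model for each choice of $(i,b)$ and the secrets. ∎

### Proof of Proposition 4.4

Use a combination lock with one live state and one dead state. Layers $1,\dots,H-1$ have independent uniform keys. The only reward is $1$, at the live state of layer $H$. Let $r=\lceil\log_A(8T)\rceil$.

When an episode starts, let $h^*$ be the first layer whose live state has not been tried. The keys from $h^*$ onward are independent of the episode's policy. It therefore reaches layer $h^*+r$ alive with probability at most $A^{-r}$. With probability at least $7/8$, no episode does so.

On this event, let $t_h$ be the first day on which some episode acts at the live state of layer $h$. An episode that reaches layer $h+r$ alive must start after day $t_h$. Hence $t_{h+r}\ge t_h+h+r$.

Let $J=\lfloor(H-1)/r\rfloor$. The hypothesis and $D\ge H$ force $J\ge1$. Then
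$$
t_H\ge rJ(J+1)/2\ge(H-1)^2/(4r)>D .
$$
So with probability at least $7/8$ no reward is collected, although $V^\star=1$. Averaging over the keys completes the proof. ∎

## C Proofs from Section 5

### Proof of Lemma 5.1

Write $\eta=\eta_i$, $\psi_k=\psi_{i,k}$ and $N=HS^2A$. The sampling rule gives
$$
\frac\eta{2\beta}\le q_\beta\le\frac\eta\beta,\qquad\sum_{\beta,k,x}q_\beta\,\mu_\beta(k,x)\,\psi_k(x)\le Ne_i .
$$

Let $Y=\sum_h\Delta_{i-1,h}(x_h)\le H^2$. Since $\eta\ge1/R\ge1/T$, there is a smallest temperature $\beta(Y)\ge Y$ in the grid. It satisfies $\beta(Y)\le\eta+2Y$.

Set $p_\beta(k,x)=\mathbb P^\sigma(\beta(Y)=\beta,\ x_k=x)$. By Lemma 4.7,
$$
p_\beta(k,x)\le e\,d_\beta^\sigma(k,x)\lesssim\mu_\beta(k,x)+S\zeta .
$$
For nonnegative numbers, $p\le a+b$ implies $p\le\sqrt{pa}+b$. Combining this with the Cauchy–Schwarz inequality,
$$
\mathbb E^\sigma\sum_k\sqrt{\psi_k(x_k)}
=\sum_{\beta,k,x}p_\beta(k,x)\sqrt{\psi_k(x)}
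\lesssim\sqrt{Ne_i\sum_{\beta,k,x}\frac{p_\beta(k,x)}{q_\beta}}+\ell N\zeta .
$$
The remaining sum is at most
$$
2H\,\mathbb E^\sigma[\beta(Y)]/\eta\le2H\big(1+2\,\mathrm{cost}_{i-1}(\sigma)/\eta\big).
$$
Multiplying by $\sqrt2H$ proves the lemma. ∎

### Proof of Lemma 5.2

Let $\widehat V_h,\widehat Q_h$ be the optimal value functions of $\widehat F_i$, and let $\widehat V=\widehat V_1(s^1)$. Telescoping gives
$$
V(\sigma)-\widehat V+\mathrm{cost}_i(\sigma)=\mathbb E^\sigma\sum_h\big[r_h+\widehat V_{h+1}(s_{h+1})-\widehat Q_h(x_h)\big].
$$
Since $r_h+\widehat V_{h+1}\in[0,H]$, the right side has absolute value at most $\mathrm{err}_i(\sigma)$.

Applying this to a true optimal policy gives $V^\star\le\widehat V+v$. Applying it to a zero-gap policy $\widehat\pi$ gives
$$
\widehat V\le V(\widehat\pi)+\tfrac12\mathrm{reg}(\widehat\pi)+v\le V^\star+v .
$$
Hence $|\mathrm{cost}_i(\sigma)-\mathrm{reg}(\sigma)|\le\frac12\mathrm{reg}(\sigma)+2v$ for every $\sigma$. Both claims follow. ∎

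### Proof of Theorem 5.3

The case $3\Gamma R\ge T$ is immediate. Otherwise, the three RELAY runs use at most $3\Gamma R$ episodes and $5H$ oracle calls.

Conditional on those runs and on earlier epochs, the reports of an epoch are i.i.d. Take $\delta=(HT)^{-2}$ in every call. Failed calls then contribute $O(1)$ to the expected regret. We bound each epoch conditional on the success of all calls that its policies use.

For the first estimate, the Cauchy–Schwarz inequality gives
$$
\mathrm{err}_1(\sigma)\le v_1:=\sqrt{2H^3\zeta(\widehat F_1)} .
$$
By Lemma 4.6 and the choice of $\Gamma$, we have $\mathbb E_cv_1\le\sqrt{\Lambda/R}=\eta_2$.

The other two RELAY runs have a ratio of horizon to waves of at most $2$. By Lemmas 4.6 and 5.1 and the choice of $\Gamma$, for $i\ge2$ we can write
$$
\mathrm{err}_i(\sigma)\le\sqrt{\big(1+\mathrm{cost}_{i-1}(\sigma)/\eta_i\big)\xi_i}+\omega .
$$
Here $\xi_i$ and $\omega$ are nonnegative functions of the context satisfying, by (3),
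$$
\mathbb E_c\xi_i\le1/\nu_i=\eta_{i+1}^2,\qquad\mathbb E_c\omega\le1/R\le\eta_{i+1}.
$$

We claim that $\mathrm{err}_i\le\frac12\mathrm{reg}+v_i$ for some function $v_i$ of the context with $\mathbb E_cv_i\le6\eta_{i+1}$. This holds for $i=1$. If it holds for $i-1$, then Lemma 5.2 and $\sqrt{2ab}\le a/2+b$ show that we may take
$$
v_i=\sqrt{(1+2v_{i-1}/\eta_i)\,\xi_i}+\xi_i/\eta_i+\omega .
$$
The Cauchy–Schwarz inequality and $\eta_{i+1}\le\eta_i$ give $\mathbb E_cv_i\le(\sqrt{13}+2)\eta_{i+1}\le6\eta_{i+1}$. This proves the claim.

By Lemma 4.7, an episode of epoch $i$ has expected cost at most $\sum_\beta q_\beta H\beta\le H\ell\eta_i$. By Lemma 5.2, its expected regret is at most $(2H\ell+24)\eta_i$. The epoch has at most $2\Gamma\nu_i$ episodes, and $\nu_i\eta_i=R$. Summing over the epochs proves the theorem. ∎

### Proof of Theorem 4.1

Let $\tau=T/\Gamma$. If $\tau<1$, the regret is at most $T\le\sqrt{\Gamma T}$, which suffices. Assume $\tau\ge1$.

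If $\Lambda\le\tau^{a_{K-1}}$, then $R=\mathcal R_K(\tau,\Lambda)$, and we run Algorithm 2.

Otherwise $\mathcal R_K(\tau,\Lambda)=\tau^{a_{K-1}}$. If $K=2$, any algorithm has regret at most $T=\Gamma\mathcal R_K(\tau,\Lambda)$. If $K\ge3$, run Algorithm 2 with $(K-1,H)$ in place of $(K,W)$. It ends by day $KH-1\le D$, and its parameter satisfies $R\le SA\,\tau^{a_{K-1}}$.

In all cases, using Theorem 5.3 and the fact that every $a_i\ge1/2$,
$$
\mathrm{Reg}(T)\lesssim KHSA\,\ell\,\Gamma\,\mathcal R_K(T/\Gamma,\Lambda)\le KHSA\,\ell\sqrt\Gamma\;\mathcal R_K(T,\Lambda).\qquad∎
$$

## D Proofs from Section 6

### Proof of Theorem 6.1

By (6) and Jensen's inequality, the left side of (4) is at most $\sqrt{14\,\mathbb E_c\zeta(\widehat F)}$. Apply Lemma 4.6 with confidence parameter $\delta/(2H)$. RELAY uses at most $2Hn$ episodes, which gives the stated bound. ∎

### Proof of Theorem 6.2

We use locked corridors of decreasing length. The locks eliminate the earliest waves, so shorter corridors suffice to keep the remaining track choices blind.

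If $T_0<1$, any two models distinguished by their first transition prove the claim. Assume $T_0\ge1$, and consider an algorithm with at most $T_0$ episodes.

*The instances.* Set
$$
B=S-1,\qquad \mathsf a=\ln A,\qquad \mathsf b=\ln B,\qquad u=\ln(8T_0),\qquad J=\lceil u/\mathsf b\rceil .
$$
Let $u_i=u+\mathsf a-i\mathsf b$, so that $u_i>\mathsf a$ for $i<J$. Define $y_1=W$ and $y_{i+1}=y_i(1-\mathsf a/u_i)$ for $1\le i<J$.

Concatenate $J$ locked corridors with $B$ tracks and lengths $\lceil y_i\rceil$. The last exit leads to one of two absorbing states, according to a secret fair bit.

We check that this fits within $H$ layers. Put
$$
\chi=1+\frac u{\mathsf a+\mathsf b}=\frac H{W+6\log_2(SA)}.
$$
For $i<J$ we have $(\mathsf a+\mathsf b)y_i=y_iu_{i-1}-y_{i+1}u_i$. Summing, and using $u_{J-1}>\mathsf a$ and $y_J\le W$, gives $\sum_{i\le J}y_i\le W\chi$. Also $J\le\chi(1+\mathsf a/\mathsf b)$. The number of layers is therefore at most
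$$
W\chi+J(3+\mathsf b/\mathsf a)+2\le\chi\big(W+6+\mathsf b/\mathsf a+3\mathsf a/\mathsf b\big)\le\chi\big(W+6\log_2(SA)\big)=H .
$$
Counting the secrets gives $\log|\mathcal M|\lesssim HS\log A$.

*No episode reaches the last exit.* By Lemma A.2, with probability at least $7/8$ no episode's luck reaches $e^u$. Work on this event. We prove by induction that every episode entering corridor $i$ started on a day in $[W-y_i,W]$.

This holds for $i=1$. Whenever it holds for corridor $i$, all track choices there are blind, since the gate lies $\lceil y_i\rceil+1$ layers after the choice.

Assume the statement through corridor $i<J$. Suppose an episode started on day $w^*$ enters corridor $i+1$. It has visited every keyed state on the secret tracks of corridors $1,\dots,i$. Assign each such state to the earliest start day among its visitors, which is at most $w^*$. Give a state in corridor $l$ the weight $\mathsf a/u_l$. These weights increase with $l$.

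Suppose $r\ge1$ states are assigned to day $w$, and the last of them lies in corridor $l$. An episode started on day $w$ that visits this last state has passed the other $r-1$ states blindly. It has also made $l$ correct blind track choices. Hence $(r-1)\mathsf a+l\mathsf b<u$, that is, $r\mathsf a<u_l$. The total weight assigned to day $w$ is therefore less than $1$.

Summing over $w\le w^*$ gives
$$
w^*\ge\sum_{l\le i}\frac{y_l\,\mathsf a}{u_l}=\sum_{l\le i}(y_l-y_{l+1})=W-y_{i+1}.
$$
This completes the induction. An episode that crossed all $J$ corridors would thus have luck at least $B^J\ge e^u$, so none does.

*Conclusion.* When no episode reaches the last exit, the output is independent of the final bit. The two values of that bit give trajectory laws at total variation distance $1$ under the policy that crosses all corridors. The output can therefore satisfy (4) for at most one of them. The average success probability is at most $\frac18+\frac78\cdot\frac12<\frac23$. ∎
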